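\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\epsilon}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\T}{\mathcal T}
\newcommand{\cK}{\mathcal K}
\newcommand{\db}{\bar\partial}
\newcommand{\pl}{x^{\mathrm{pl}}}
\allowdisplaybreaks

\title{The Lifetime of the Template in Expectation-Maximization\\ for Low-SNR Multi-Reference Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When expectation-maximization (EM) for multi-reference alignment is applied to pure noise, its iterates inherit the Fourier phases of the initial template. With infinitely many observations this effect, known as Einstein from Noise, lasts forever. We determine how long it lasts on a single dataset of $n$ observations, for signals of fixed odd length.

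On pure noise, the answer is a random power of $n$. After about $\sqrt n$ iterations, each frequency is kept or discarded as if by an independent fair coin. The kept frequencies hold the phases of the template for order $n^{m/4}$ iterations, where $m$ is the length of the shortest additive relation among them. For long signals $m=3$ with overwhelming probability, but every integer $m\ge3$ occurs. For signals of length five, half of all datasets require order $n^{5/4}$ iterations.

For a weak signal with signal-to-noise ratio $\SNR\to0$, the lifetime is of order $\min\{n^{3/4},\sqrt{n/\SNR},\SNR^{-2}\}$ whenever $m=3$. In every regime we identify the gradient flow that the phases follow on this time scale, which gives matching upper and lower bounds.
\end{abstract}

\tableofcontents

\section{Introduction}

An iterative reconstruction from very noisy data can return the reference that was used to start it. This danger is well documented in cryo-electron microscopy \cite{shatsky,henderson}. One may hope that further iterations will remove the imprint of the reference. We ask how many are needed before they begin to do so.

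\subsection{Problem description}

In multi-reference alignment (MRA) one observes
\begin{equation}\label{eq:model}
y_i=\T_{\ell_i}x^\star+\xi_i,\qquad i=1,\dots,n,
\end{equation}
where $x^\star\in\mathbb R^d$, $\T_\ell$ is the cyclic shift by $\ell$, the $\ell_i$ are uniform on $\Z_d$, the $\xi_i$ are $\mathcal N(0,I_d)$, and all of these are independent. We write $\SNR=\|x^\star\|^2/d$. Starting from a template $x^{(0)}$, EM iterates $x^{(t+1)}=M_n(x^{(t)})$, where
\begin{equation}\label{eq:EM}
M_n(x)=\frac1n\sum_{i=1}^n\sum_{\ell\in\Z_d}\gamma_\ell(x;y_i)\,\T_\ell^{-1}y_i,
\qquad
\gamma_\ell(x;y)=\frac{e^{\langle y,\T_\ell x\rangle}}{\sum_r e^{\langle y,\T_r x\rangle}}.
\end{equation}
The same data are used at every step. By the \emph{lifetime} of the template we mean the number of steps before the Fourier phases retained by the iterate have moved by a small fixed angle.

\paragraph{Template bias.}
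Our starting point is the work of Balanov, Huleihel and Bendory \cite{BHB}. They show that on pure noise the population EM map preserves all Fourier phases, while the magnitudes decay like $t^{-1/2}$. For finite $n$, they bound the mean squared phase drift over the first $t$ steps by order $t^2/n$. This bound gives no information beyond $t\asymp\sqrt n$. For a weak signal, they prove that population EM needs at least order $\SNR^{-1}$ steps to leave a small initialization, and they find the local rates $\SNR$ and $\SNR^2$ near the truth. Other analyses of template bias treat one step, a bounded number of steps, or population dynamics \cite{EfN,confirm,spherical,YinLing}. We know of no earlier determination of the lifetime on a finite dataset.

\paragraph{Slow convergence of EM.}
On pure noise, \eqref{eq:model} is an over-specified Gaussian mixture, and the maximum likelihood estimator has the rate $n^{-1/4}$ \cite{brunel}. For two symmetric components, EM attains this rate in about $\sqrt n$ steps \cite{dwivedi,WuZhou}. With unknown variance, the corresponding count can be $n^{3/4}$ \cite{dwivedi2}. These results concern the time needed to reach the scale of the statistical error, and they are governed by the flatness of the population likelihood. Our question concerns what happens afterwards, along directions in which the pure-noise population likelihood is exactly constant.

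\paragraph{The low-SNR landscape.}
At low SNR the population likelihood fits the power spectrum first and the bispectrum second \cite{fan,katsevich}. The resulting potential on the phases appears in \cite{bispectrum,fan}. We recover it when $n\gg\SNR^{-3}$, the range in which the signal can be estimated \cite{perry}. With fewer samples, it is replaced by a random potential.

\subsection{Main results}

We fix an odd $d\ge3$, a template and a signal shape, and let $n\to\infty$ with $\SNR\to0$ at any rate. EM then passes through three stages. It first settles the Fourier magnitudes. It next rests on a \emph{plateau}, where the magnitudes come from the data and the phases from the template. Finally, the phases move. Table~\ref{tab} gives the time scales.

\begin{table}[ht]
\centering\small
\caption{\textbf{Time scales of finite-sample EM.} The integer $m\ge3$ is random.}\label{tab}
\begin{tabular}{llccl}
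\toprule
Regime & SNR & Plateau begins & Lifetime & Phases are moved by\\
\midrule
I & $\SNR\lesssim n^{-1/2}$ & $n^{1/2}$ & $n^{m/4}$ & noise, at order $m$\\
II & $n^{-1/2}\ll\SNR\lesssim n^{-1/3}$ & $\SNR^{-1}$ & $\sqrt{n/\SNR}$ & the noisy bispectrum\\
III & $n^{-1/3}\ll\SNR\ll1$ & $\SNR^{-1}$ & $\SNR^{-2}$ & the true bispectrum\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{The lifetime on pure noise}

\begin{thm}[Informal: lifetime of Einstein from Noise]
Let $S$ be the set of frequencies whose empirical power exceeds the noise level. On pure noise, EM discards the other frequencies after about $\sqrt n$ steps. If $S$ is nonempty, the template's phases on $S$ survive for order $n^{m/4}$ steps, where $m$ is the length of the shortest nontrivial relation $\pm k_1\pm\dots\pm k_m\equiv0\pmod d$ with $k_j\in S$.
\end{thm}

The precise statements are Theorem~\ref{thm:plateau}, Theorem~\ref{thm:flow} and Corollary~\ref{cor:life}. The template thus outlives the $\sqrt n$ horizon by a polynomial factor. Moreover, no single power of $n$ bounds, for all $d$, the number of steps that EM needs to come to rest.

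\subsubsection{Weak signals and long signals}

The same theorems cover the other rows of Table~\ref{tab}. In Regime II they also give a rigorous instance of the non-monotone error curve that \cite{BHB} calls the Ghost of Newton (Remark~\ref{rem:ghost}). Theorem~\ref{thm:long} then lets $d\to\infty$ after $n\to\infty$ on pure noise. The lifetime becomes $n^{3/4}/\sqrt d$, and reconstructions from two independent datasets have correlation $0.424\ldots$ throughout the plateau.

\subsubsection{Method}

We reduce the dynamics to a slow manifold, in the spirit of Fenichel \cite{fenichel}. The main difficulty is that the discarded frequencies do not vanish exactly. They are driven by products of the surviving ones, and they act back on the surviving phases. Lemma~\ref{lem:force} shows that this feedback cancels below order $m$. The proof rotates each discarded frequency together with a shortest sum of surviving frequencies that represents it. It adapts two familiar ideas: that the order of a resonance sets its strength \cite{arnold}, and that a weakly broken symmetry yields an approximate conservation law for gradient dynamics \cite{kunin}.

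\section{Preliminaries}

\subsection{Notation}

Let $K=(d-1)/2$, $[K]=\{1,\dots,K\}$, $\cK=\Z_d\setminus\{0\}$ and $\omega=e^{2\pi\ii/d}$. Capital letters denote unitary Fourier transforms, $X_k=d^{-1/2}\sum_jx_j\omega^{-jk}$, so that $X_{-k}=\bar X_k$. We write $\theta_k^{(t)}$ for the phase of $X_k^{(t)}$, with increments taken in $(-\pi,\pi]$, and set $\theta_{-k}=-\theta_k$.

The weights $\gamma_\ell$ do not depend on the mean of $x$ or of $y$, and $M_n$ sets the mean of the iterate to that of the data. We therefore project all vectors onto the mean-zero subspace, which has coordinates $(X_k)_{k\in[K]}\in\mathbb C^K$.

A bound holds \emph{with high confidence} if, for each confidence level below one, its constants can be chosen so that it holds with at least that probability for all large $n$. Except in Theorem~\ref{thm:long} and its proof, constants may depend on $d$, the template, the signal shape and the confidence level.

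\subsection{Regimes and scales}

Let $x^\star=\beta v$ with $\|v\|^2=d$ and $\beta=\beta_n\to0$, so that $\SNR=\beta^2$. Pure noise is the case $\beta=0$. The vectors $v$ and $x^{(0)}$ are fixed, and $V_k\ne0$, $X_k^{(0)}\ne0$ for all $k\in\cK$. Every sequence $\beta_n\ge0$ has a subsequence in one of three regimes, and in each we define two scales:
\[
\begin{array}{llll}
\text{I:}&\sqrt n\beta^2\to\mu_2<\infty,&\eps=n^{-1/4},&\delta=n^{-1/2};\\
\text{II:}&\sqrt n\beta^2\to\infty,\ \ \sqrt n\beta^3\to\mu_3<\infty,&\eps=\beta,&\delta=n^{-1/2};\\
\text{III:}&\sqrt n\beta^3\to\infty,&\eps=\beta,&\delta=\beta^3.
\end{array}
\]
Here $\eps$ is the size at which the iterates settle, and $\delta$ is the size of the empirical bispectrum. The ratio $\eta=\delta/\eps$ satisfies $\eta\le\eps$ for large $n$, with equality in Regime I.

\subsection{Surviving frequencies and their relations}

Define the normalized excess power and the set of \emph{surviving} frequencies by
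\[
Z_k=\frac1{\eps^2}\Big(\frac1n\sum_{i=1}^n|Y_{i,k}|^2-1\Big),\qquad S=\{k\in[K]:Z_k>0\}.
\]
In Regime I, the $Z_k$, $k\in[K]$, converge in law to independent $\mathcal N(\mu_2|V_k|^2,1)$ variables. On pure noise, $S$ is therefore asymptotically a uniformly random subset of $[K]$. In Regimes II and III, $Z_k\to|V_k|^2$ in probability (Lemma~\ref{lem:law}).

\begin{definition}[Relations and the lifetime scale]
A \emph{relation} is a nonzero $\nu\in\Z^S$ with $\sum_{k\in S}\nu_kk\equiv0\pmod d$. For $S\ne\emptyset$, let $m$ be the least value of $\|\nu\|_1$ over all relations, let $\mathcal R$ be the set of relations attaining it, and put
\[
T_n=\delta^{-1}\eps^{2-m}.
\]
\end{definition}

Since $d$ is odd, $3\le m\le d$. If $S=[K]$, then $k+k-2k=0$ gives $m=3$. Hence $T_n$ is the lifetime listed in Table~\ref{tab}, with probability tending to one in Regimes II and III.

\section{The plateau}

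Our first result describes the magnitudes and bounds the phase drift at all times. Write $z^+=\max(z,0)$.

\begin{thm}[Selection of frequencies and persistence of phases]\label{thm:plateau}
In each regime the following hold.
\begin{enumerate}
\item \emph{(Selection.)} For fixed $s>0$ and $t=\lfloor s\eps^{-2}\rfloor$, and for every $k$,
\[
\eps^{-2}|X_k^{(t)}|^2-\frac{Z_k}{1-e^{-2sZ_k}}\longrightarrow0\quad\text{in probability}.
\]
\item \emph{(Settled magnitudes.)} With high confidence, for all $k$ and all $t\ge C\eps^{-2}$,
\[
\Big|\eps^{-1}|X_k^{(t)}|-\sqrt{Z_k^+}\Big|\le C\big(e^{-c\eps^2t}+\eps\big),
\]
and $x^{(t)}\to0$ as $t\to\infty$ if $S=\emptyset$.
\item \emph{(Persistent phases.)} With high confidence, for all $k\in S$ and all $t\ge0$,
\[
|\theta_k^{(t)}-\theta_k^{(0)}|\le C\Big(\delta\sqrt{\min(t,\eps^{-2})}+\frac t{T_n}\Big).
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. For $\eps^{-2}\ll t\ll T_n$, the theorem places $x^{(t)}$ within $o(\eps)$ of the \emph{plateau signal} $\pl$, defined by
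\[
X^{\mathrm{pl}}_k=\eps\sqrt{Z_k^+}\;e^{\ii\theta_k^{(0)}}.
\]
On pure noise, the squared phase drift is $O(t/n)$ up to $t=\sqrt n$. The growth $t^2/n$ of \cite{BHB} does not continue, because the drift per step shrinks with the iterate. At $t=\sqrt n$ the phases have moved by only $O(n^{-1/4})$.

\section{The lifetime of the template}

\subsection{The limiting phase flow}

On the time scale $T_n$, the surviving phases ascend a potential that is built from the shortest relations.

\begin{thm}[Phase flow]\label{thm:flow}
On the event $S\ne\emptyset$ there is a real trigonometric polynomial
$\Psi_n(\theta)=\sum_{\nu\in\mathcal R}\psi_\nu e^{\ii\langle\nu,\theta\rangle}$ on $\mathbb R^S$, depending on the data but not on the template, with the following properties.
\begin{enumerate}
\item \emph{(Tracking.)} Let $\Theta$ solve
\begin{equation}\label{eq:flow}
\dot\Theta_k=\frac{\partial_k\Psi_n(\Theta)}{2Z_k},\qquad\Theta_k(0)=\theta_k^{(0)},\qquad k\in S.
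\end{equation}
For each fixed $s>0$, with high confidence,
\[
\max_{t\le sT_n}\ \max_{k\in S}\ |\theta_k^{(t)}-\Theta_k(t/T_n)|\le C\eps.
\]
\item \emph{(Triple relations.)} If $m=3$, then with $\widehat B_{abc}=\frac1n\sum_iY_{i,a}Y_{i,b}Y_{i,c}$,
\[
\Psi_n(\theta)=\frac1{6\delta}\sum_{\substack{a,b,c\in\pm S\\a+b+c=0}}\overline{\widehat B_{abc}}\,\sqrt{Z_aZ_bZ_c}\;e^{\ii(\theta_a+\theta_b+\theta_c)}.
\]
\item \emph{(Nondegeneracy.)} The pair $(Z,\Psi_n)$ converges in law. In Regimes I and II, the limit $\Psi$ almost surely satisfies $\partial_k\Psi(\theta^{(0)})\ne0$ for every $k$ that occurs in a shortest relation. In Regime III, with $\phi_k=\arg V_k$,
\[
\Psi(\theta)=\frac16\sum_{\substack{a,b,c\in\cK\\a+b+c=0}}|V_aV_bV_c|^2\cos(\theta_a+\theta_b+\theta_c-\phi_a-\phi_b-\phi_c).
\]
\end{enumerate}
\end{thm}

The potential is constructed for every $m$ in Lemma~\ref{lem:force}, and the theorem is proved in Appendix~\ref{app:main}. For $m>3$, its coefficients combine the empirical moments of order $m$ with products of lower moments that pass through discarded frequencies.

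\subsection{Iteration complexity}

For $\zeta>0$, let $\tau(\zeta)$ be the first $t$ with $\max_{k\in S}|\theta_k^{(t)}-\theta_k^{(0)}|\ge\zeta$.

\begin{corollary}[Sharp lifetime]\label{cor:life}
In Regime III, assume that $\theta^{(0)}$ is not a critical point of $\Psi$, which excludes a Lebesgue-null set of templates. For each confidence level below one, there are $C,\zeta_0>0$ such that, for every fixed $\zeta\in(0,\zeta_0]$ and all large $n$, with at least that probability either $S=\emptyset$ or
\[
C^{-1}\zeta\,T_n\le\tau(\zeta)\le C\zeta\,T_n.
\]
\end{corollary}

The proofs also show that $|X_k^{(t)}|\asymp\|x^{(t)}\|$ for $k\in S$ at all times. A run stopped before a small multiple of $T_n$ has therefore not converged: it has yet to move by a fixed fraction of its own norm.

\begin{remark}[Every exponent occurs]
Consider pure noise. For $d=5$, the events $S=\emptyset$, $|S|=1$ and $|S|=2$ have limiting probabilities $1/4$, $1/2$ and $1/4$. The last two give lifetimes $n^{5/4}$ and $n^{3/4}$. For prime $d$, the event $|S|=1$ has limiting probability $K2^{-K}$ and gives $n^{d/4}$. For any integer $j\ge3$ and odd $d>j^2$, the set $S=\{1,j-1\}$ has $m=j$. Indeed, a relation of length at most $j$ must then hold over the integers.
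\end{remark}

\begin{remark}[The Ghost of Newton]\label{rem:ghost}
In Regime II, suppose that the template has the true phases. Then $\pl=x^\star+o(\|x^\star\|)$ in probability, so the relative error of EM tends to zero for $\SNR^{-1}\ll t\ll\sqrt{n/\SNR}$. By Corollary~\ref{cor:life}, with high confidence the error then rises to a positive constant at a time of order $\sqrt{n/\SNR}$. The discussion in \cite[Section~6.2]{BHB} locates such a rebound by balancing two terms of an upper bound. Here its occurrence and its time scale are proved.
\end{remark}

\section{Einstein from Noise for long signals}

We now let $d$ grow after $n$. The template may depend on $d$. The \emph{whitened template} is the signal with Fourier coefficients $e^{\ii\theta_k^{(0)}}$, and the correlation of two vectors is the cosine of their angle.

\begin{thm}[Long signals]\label{thm:long}
Consider pure noise.
\begin{enumerate}
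\item \emph{(Typical exponent.)} As $n\to\infty$, the probability that $S\ne\emptyset$ and $m=3$ has a limit of at least $1-(3/4)^{K/3}$.
\item \emph{(Universal correlations.)} Let $n\to\infty$ and then $d\to\infty$. The correlation between the plateau signals of two independent datasets with the same template converges in probability to
\[
\varrho=\frac{\Gamma(3/4)^2}{2\sqrt\pi}=0.4236\ldots
\]
The correlation between $\pl$ and the whitened template converges to $\sqrt\varrho=0.6508\ldots$
\item \emph{(Dependence on dimension.)} There is a universal constant $C$ such that, for each $s\in(0,1]$ and $t=\lfloor sn^{3/4}/\sqrt d\rfloor$,
\[
\lim_{d\to\infty}\liminf_{n\to\infty}\ \mathbb P\left(\left|\frac{\|x^{(t)}-\pl\|}{\|\pl\|}-\frac{s}{(128\pi)^{1/4}}\right|\le Cs^{5/4}\right)=1.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:long}. By item 3, a dimension-independent fraction of the plateau signal changes after order $n^{3/4}/\sqrt d$ steps, and no earlier. Item 2 quantifies a known hazard of validation by half datasets \cite{scheres}. If both halves start from one unfiltered template, their reconstructions from noise have a correlation of about three times the customary threshold $0.143$ \cite{rosenthal}, and this value is stable throughout the plateau.

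\section{Discussion and outlook}

\paragraph{Stopping rules.}
When EM reaches the plateau, the magnitudes stop changing and the phases move by only $O(1/T_n)$ per step. The run then looks converged, although the data have not yet had an appreciable effect on any surviving phase. In Regimes II and III it even displays the correct power spectrum.

\paragraph{Limits of the analysis.}
We determine when and how the phases leave the template. We do not claim that the final limit is independent of the template, since \eqref{eq:flow} can have several attracting points. For the potential of Regime III, spurious ones are exhibited in \cite{fan}. Theorem~\ref{thm:long} is an iterated limit, so it does not cover datasets in which $n$ is comparable to $d$, such as those in the image experiments of \cite{BHB}. A joint limit in $n$ and $d$, and an analogue of $m$ for non-abelian groups, remain open.

\appendix

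\paragraph{Appendix organization.}
Appendix~\ref{app:lik} splits the likelihood into a phase-invariant part and a small perturbation. Appendix~\ref{app:approach} follows EM up to the plateau. Appendix~\ref{app:force} computes the force on the phases. Appendices~\ref{app:main} and~\ref{app:long} prove the main results.

\section{Structure of the likelihood}\label{app:lik}

Put
\[
f(x,y)=\log\Big(\frac1d\sum_\ell e^{\langle y,\T_\ell x\rangle}\Big)-\frac{\|x\|^2}2,\qquad L_n=\frac1n\sum_{i=1}^nf(\cdot,y_i).
\]
Then $M_n(x)=x+\nabla L_n(x)$. The $k$th Fourier coefficient of a gradient is $\db_k=\partial/\partial\bar X_k$. We call a function \emph{phase-invariant} if it depends only on $|X_1|,\dots,|X_K|$. Such a function is even.

For a multi-index $\alpha\in\mathbb N^{\cK}$, write $X^\alpha=\prod_kX_k^{\alpha_k}$, and let $\mathbf 1_k$ be the unit multi-index. The \emph{sum} of $\alpha$ is $\sum_kk\alpha_k\in\Z_d$, and its \emph{charge} is $(\alpha_k-\alpha_{-k})_{k\in[K]}$. Since $\langle y,\T_\ell x\rangle=\sum_k\bar Y_kX_k\omega^{-k\ell}$, the average inside the logarithm equals $\sum\bar Y^\alpha X^\alpha/\alpha!$, summed over zero-sum $\alpha$. Hence $f$ has the Taylor series
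\begin{equation}\label{eq:taylor}
f(x,y)=\sum_{k\in[K]}(|Y_k|^2-1)|X_k|^2+\sum_{\alpha\text{ zero-sum},\ |\alpha|\ge3}c_\alpha\bar Y^\alpha X^\alpha
\end{equation}
with real constants $c_\alpha$. If $\alpha$ is not a sum of two nonzero zero-sum multi-indices, then $c_\alpha=1/\alpha!$. Note also that $f$ is unchanged when $X_k$ and $Y_k$ are rotated by the same angle.

\subsection{The pure-noise population map}

Let $L^0=\E f(\cdot,\xi)$, which is phase-invariant, and let $M^0=\mathrm{id}+\nabla L^0$. The following lemma is a variant of \cite[Section~5.1]{BHB}. We prove it because we need to compare different frequencies.

\begin{lem}\label{lem:pop}
We have $M^0(x)_k=(1-A_k(x))X_k$, where $0\le A_k<1$ and $A_k(x)=|X_k|^2+O(\|x\|^4)$. The iterates of $M^0$ started from $x^{(0)}$ satisfy $|X_k^{(t)}|^{-2}=2t+O(\log t)$ as $t\to\infty$.
\end{lem}

\begin{proof}
Let $\hat\gamma_k=\sum_\ell\gamma_\ell(x;\xi)\omega^{k\ell}$, so that $M^0(x)_k=\E[\hat\gamma_k\Xi_k]$. Gaussian integration by parts gives $M^0(x)=x-\sum_{\ell,r}\E[\gamma_\ell\gamma_r]\T_{r-\ell}x$. Thus $A_k=\E|\hat\gamma_k|^2<1$. If $A_k(x)=0$, the two expressions for $M^0(x)_k$ give $X_k=0$. Also $\hat\gamma_k=\bar\Xi_kX_k+O(\|x\|^2\|\xi\|^2)$, and $A_k$ is smooth and even. This yields the expansion of $A_k$.

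Along the iteration the phases are constant and the magnitudes decrease. The iterates therefore converge to a fixed point, which must be $0$. Put $r_k=|X_k|^2$ and $R=\max_kr_k$, and let a prime denote the next iterate. We have $r_k'\le r_k(1-2r_k+CR^2)$. For small $R$, the right side increases in $r_k\in[0,R]$. Hence $R'\le R(1-R)$ eventually, and $R=O(1/t)$. It follows that
\[
1/r_k'=(1+O(t^{-2}))/r_k+2.
\]
This gives first $1/r_k=O(t)$, and then $1/r_k'-1/r_k=2+O(1/t)$.
\end{proof}

\subsection{Decomposition of the empirical likelihood}

Let $\mathcal B$ be the ball of radius $\|x^{(0)}\|+1$ around the origin.

\begin{lem}\label{lem:dec}
There is a fixed smooth phase-invariant function $Q$, vanishing to fourth order at $0$, such that
\[
L_n=L^0+\eps^2\sum_{k\in[K]}Z_k|X_k|^2+\beta^2Q+\delta W.
\]
Here $W$ is shift-invariant, its Taylor series $\sum_\alpha g_\alpha X^\alpha$ contains only zero-sum $\alpha$ with $|\alpha|\ge3$, and $\|W\|_{C^{d+1}(\mathcal B)}$ is bounded in probability.
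\end{lem}

\begin{proof}
On $\mathcal B$, every $x$-derivative of $f(x,y)$ is bounded by a polynomial in $\|y\|$. The density of $y_1$ with respect to the law of $\xi$ is $e^{f(\beta v,\xi)}$. In $L^2$, this density equals
\[
1+\beta^2\sum_{k\in[K]}|V_k|^2(|\Xi_k|^2-1)+O(\beta^3).
\]
Therefore $\E L_n=L^0+\beta^2\tilde Q+O(\beta^3)$ in $C^{d+1}(\mathcal B)$, where
\[
\tilde Q=\sum_{k\in[K]}|V_k|^2\,\E\big[f(\cdot,\xi)(|\Xi_k|^2-1)\big]
\]
is phase-invariant. By independence, $\E\|L_n-\E L_n\|^2_{H^{2d+1}(\mathcal B)}=O(1/n)$. By Sobolev embedding, the same bound holds in $C^{d+1}(\mathcal B)$. In every regime, $\beta^3+n^{-1/2}=O(\delta)$.

Define $Q$ and $W$ by removing the second-order Taylor polynomials from $\tilde Q$ and from $\delta^{-1}(L_n-L^0-\beta^2\tilde Q)$, respectively. The function $L^0$ has no terms of order at most two, and those of $L_n$ are given by \eqref{eq:taylor}. This proves the decomposition. Shift-invariance allows only zero-sum monomials.
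\end{proof}

As a function of $X_k$ alone, $Q$ is radial, and its Hessian is $O(\|x\|^2)$. So $\db_kQ$ equals $X_k$ times a real factor of size $O(\|x\|^2)$. Since $\beta=O(\eps)$, we obtain on $\mathcal B$
\begin{equation}\label{eq:step}
M_n(x)_k=\big(1-A_k(x)+\eps^2Z_k+O(\eps^2\|x\|^2)\big)X_k+\delta\,\db_kW(x),
\end{equation}
where the factor multiplying $X_k$ is real.

\subsection{Limit laws}

For a relation $\nu$, let $\alpha(\nu)$ be the multi-index with entries $\nu_k^+$ at $k$ and $(-\nu_k)^+$ at $-k$. Let $\mathcal{CN}(0,\sigma^2)$ be the circular complex Gaussian law with second absolute moment $\sigma^2$.

\begin{lem}\label{lem:law}
\begin{enumerate}
\item In Regime I, $(Z,(g_\alpha)_{|\alpha|\le d})$ has a Gaussian limit in which the $Z_k$ are independent $\mathcal N(\mu_2|V_k|^2,1)$. Fix a nonempty value of $S$, with its $m$ and $\mathcal R$. In the limit, the $g_{\alpha(\nu)}$, $\nu\in\mathcal R$, are $\mathcal{CN}(0,1/\alpha(\nu)!)$. They are independent apart from $g_{\alpha(-\nu)}=\bar g_{\alpha(\nu)}$, and they are independent of $(Z,(g_\alpha)_{|\alpha|<m})$.
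\item In Regimes II and III, $Z_k\to|V_k|^2$ in probability. For $|\alpha|=3$, in Regime II the $g_\alpha-\mu_3\bar V^\alpha/\alpha!$ have the joint limit law of item 1, and in Regime III we have $g_\alpha\to\bar V^\alpha/\alpha!$ in probability.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:taylor} and the proof of Lemma~\ref{lem:dec},
\[
g_\alpha=\frac{c_\alpha}{\delta n}\sum_i\big(\bar Y_i^\alpha-\E\bar Y_i^\alpha\big)+O(\beta^3/\delta).
\]
The last term tends to zero in Regime I. Also $\E|Y_{i,k}|^2=1+\beta^2|V_k|^2$. Lyapunov's central limit theorem applies, and the limiting covariances are those of pure noise. Under pure noise, monomials with different charges are orthogonal.

For $\nu\in\mathcal R$, the multi-index $\alpha(\nu)$ is the only one of charge $\nu$ and size at most $m$. It cannot split into two zero-sum parts, since either part would be a shorter relation. Thus $c_{\alpha(\nu)}=1/\alpha(\nu)!$. Together with $\E|\Xi^{\alpha(\nu)}|^2=\alpha(\nu)!$, this proves item 1.

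A zero-sum triple contains no pair $\{k,-k\}$. Hence for $|\alpha|=3$ we have exactly
\begin{equation}\label{eq:g3}
g_\alpha=\frac1{\alpha!\,\delta n}\sum_i\bar Y_i^\alpha,\qquad \E\bar Y_i^\alpha=\beta^3\bar V^\alpha.
\end{equation}
Item 2 now follows from the central limit theorem and Chebyshev's inequality.
\end{proof}

\paragraph{The good event.}
By Lemmas~\ref{lem:dec} and~\ref{lem:law}, for each confidence level there is a $B$ such that the following event has at least that probability for large $n$:
\begin{equation}\label{eq:good}
B^{-1}\le|Z_k|\le B\ \text{ for all }k,\qquad\|W\|_{C^{d+1}(\mathcal B)}\le B,\qquad S=[K]\ \text{ in Regimes II and III}.
\end{equation}
The estimates below are deterministic and uniform on this event, for $n$ large.

\section{The approach to the plateau}\label{app:approach}

\begin{lem}\label{lem:approach}
Fix $s>0$. On \eqref{eq:good}, for every $k$,
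\[
|\theta_k^{(t)}-\theta_k^{(0)}|\le C\delta\sqrt t\quad(t\le s\eps^{-2}),\qquad
\eps^{-2}\big|X_k^{(\lfloor s\eps^{-2}\rfloor)}\big|^2=\frac{Z_k}{1-e^{-2sZ_k}}+o(1).
\]
\end{lem}

\begin{proof}
\emph{Step 1: The first iterations.}
Fix a large integer $t_0$, to be chosen below. By \eqref{eq:step}, the first $t_0$ iterates converge to those of $M^0$ as $n\to\infty$. Their Fourier coefficients, and the real factors in \eqref{eq:step}, are therefore bounded away from zero, and those factors are positive. Each of these steps changes the phases by $O(\delta)$.

\emph{Step 2: A comparison sequence.}
Let $h_k(t)=|X_k^{(t)}|^{-2}$ and
\[
\tilde h_k(t)=\frac{1-(1-2\eps^2Z_k)^t}{\eps^2Z_k},\qquad\text{so that}\qquad\tilde h_k(t+1)=(1-2\eps^2Z_k)\tilde h_k(t)+2.
\]
For $t\le s\eps^{-2}$, we have $c_1t\le\tilde h_k(t)\le C_1t$ and $(1-2\eps^2Z_k)^t\le C_1$, with constants depending only on $s$ and $B$. By Step 1 and Lemma~\ref{lem:pop}, $|h_k(t_0)-\tilde h_k(t_0)|\le C\log t_0$ for large $n$, with $C$ independent of $t_0$.

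\emph{Step 3: Induction.}
Suppose that $|h_k-\tilde h_k|\le c_1t/2$ for all $k$, at all times from $t_0$ to the present. At each such time $t$, every $|X_k|^2$ is of order $1/t$. We also have $\eps^2\le s/t$ and $|\db_kW|\le C\|x\|^2$. Thus \eqref{eq:step} gives
\[
X_k^{(t+1)}/X_k^{(t)}=1+\eps^2Z_k-|X_k^{(t)}|^2+O(t^{-2})+O(\delta t^{-1/2}),
\]
where only the last term can be non-real. Since $\delta\sqrt t\le\eta\sqrt s$,
\[
h_k(t+1)=(1-2\eps^2Z_k)h_k(t)+2+O(t^{-1}+\eta).
\]
Summing the errors shows that $|h_k(t)-\tilde h_k(t)|\le C(\log t+\eta t)$, up to and including the next time, with $C$ independent of $t_0$. For $t_0$ large and then $n$ large, this is at most $c_1t/2$. The induction therefore closes.

Multiplying the last bound by $\eps^2$ gives the claim on the magnitudes. Summing the phase increments $O(\delta t^{-1/2})$ gives the claim on the phases.
\end{proof}

\section{The force on the surviving phases}\label{app:force}

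\subsection{Rescaling and the critical torus}

Let $u$ be the Fourier transform of $x/\eps$, and let $F(u)=\eps^{-4}L_n(x)$. EM becomes $u_k'=u_k+\eps^2\db_kF(u)$. By Lemmas~\ref{lem:pop} and~\ref{lem:dec}, $F=F_{\rm inv}+\eta U$, where $F_{\rm inv}$ is phase-invariant and $U=\eps^{-3}W(x)$. With
\[
F_0(u)=\sum_{k\in[K]}\big(Z_k|u_k|^2-\tfrac12|u_k|^4\big),
\]
we have on bounded sets
\begin{equation}\label{eq:Finv}
\|F_{\rm inv}-F_0\|_{C^2}=O(\eps^2),\qquad\db_kF_{\rm inv}=\big(Z_k-|u_k|^2+O(\eps^2)\big)u_k,\qquad\|U\|_{C^2}=O(1).
\end{equation}
If $S\ne\emptyset$, Taylor's theorem also gives
\begin{equation}\label{eq:U}
U(u)=\sum_{3\le|\alpha|\le m}\eps^{|\alpha|-3}g_\alpha u^\alpha+O(\eps^{m-2})\quad\text{in }C^1.
\end{equation}

Write $u_k=\rho_ke^{\ii\theta_k}$ for $k\in S$. We use the coordinates $\theta=(\theta_k)_{k\in S}$ and
\[
w=\big((\rho_k)_{k\in S},(u_k)_{k\in[K]\setminus S}\big),
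\]
viewing $w$ as a real vector. The function $F_0$ depends only on $w$. It has a critical point at $w^0=((\sqrt{Z_k})_{k\in S},0)$. There, $\frac12\nabla^2_wF_0$ has eigenvalues $-2Z_k$ for $k\in S$ and $Z_k$ for $k\notin S$, all of which are negative.

Choose a closed ball $\mathcal U$ around $w^0$, of small radius $r_0=r_0(B)$, on which the $\rho_k$ are bounded below and $F_0$ is strongly concave. Since $\nabla_\theta F=\eta\nabla_\theta U$, for all $\theta$ and all $w\in\mathcal U$ we have
\begin{equation}\label{eq:conc}
-CI\preceq\tfrac12\nabla_w^2F\preceq-cI,\qquad|\nabla_\theta F|+|\nabla_w\nabla_\theta F|\le C\eta.
\end{equation}
Also $\nabla_wF(\theta,w^0)=O(\eps)$. So $F(\theta,\cdot)$ has a unique critical point $w^*(\theta)\in\mathcal U$. By strong concavity and the implicit function theorem,
\begin{equation}\label{eq:wstar}
|w^*(\theta)-w^0|\le C\eps,\qquad|\nabla w^*(\theta)|\le C\eta.
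\end{equation}

\subsection{Cancellation below the shortest relation}

\begin{lem}[The force on the phases]\label{lem:force}
Let $S\ne\emptyset$. There is a real trigonometric polynomial $\Psi_n=\sum_{\nu\in\mathcal R}\psi_\nu e^{\ii\langle\nu,\theta\rangle}$ such that, uniformly in $\theta$,
\[
(\nabla_\theta F)(\theta,w^*(\theta))=\eta\,\eps^{m-3}\big(\nabla\Psi_n(\theta)+O(\eps)\big).
\]
Its coefficients have the form
\begin{equation}\label{eq:psi}
\psi_\nu=g_{\alpha(\nu)}\prod_{k\in S}Z_k^{|\nu_k|/2}+\psi_\nu^{\rm low},
\end{equation}
where $\psi^{\rm low}_\nu$ is a function of $Z$ and $(g_\alpha)_{|\alpha|<m}$ that is continuous wherever all $Z_k\ne0$. If $m=3$, then $\psi_\nu^{\rm low}=0$.
\end{lem}

\begin{proof}
Throughout, $u$ is the point with coordinates $(\theta,w^*(\theta))$. For $k\in\cK$, let $\lambda(k)$ be the least number of elements of $\pm S$, repetitions allowed, whose sum is $k$. If this number exceeds $m$, or if no such sum exists, set $\lambda(k)=m$. For a multi-index $\kappa$, put $\lambda(\kappa)=\sum_j\kappa_j\lambda(j)$. If $\kappa$ has sum $k\ne0$, then $\lambda(\kappa)\ge\lambda(k)$.

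\emph{Step 1: The size of the discarded frequencies.}
We claim that
\begin{equation}\label{eq:size}
u_k=O(\eps^{\lambda(k)-1})\qquad(k\in\cK).
\end{equation}
This is clear for $k\in\pm S$. If some $k\notin\pm S$ exists, we are in Regime I, so $\eta=\eps$. For such $k$, we have $\db_kF=0$ and $u_k=O(\eps)$. Then \eqref{eq:Finv} and \eqref{eq:U} give
\begin{equation}\label{eq:dead}
-\big(Z_k+O(\eps^2)\big)u_k=\sum_\kappa(\kappa_{-k}+1)\,\eps^{|\kappa|-1}g_{\kappa+\mathbf 1_{-k}}u^\kappa+O(\eps^{m-1}),
\end{equation}
where $\kappa$ has sum $k$ and $2\le|\kappa|\le m-1$.

We show by induction on $N=1,\dots,m$ that $u_j=O(\eps^{\min(\lambda(j),N)-1})$ for all $j$. The case $N=1$ is clear. Given the bound for $N$, the term $\kappa$ in \eqref{eq:dead} is $O(\eps^{a-1})$, where $a=\sum_j\kappa_j\min(\lambda(j),N)$. If $\kappa$ contains a $j$ with $\lambda(j)\ge N$, then $a\ge N+1$, because $|\kappa|\ge2$. Otherwise $a=\lambda(\kappa)\ge\lambda(k)$. This proves the bound for $N+1$, and hence \eqref{eq:size}.

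\emph{Step 2: Their leading terms.}
For $k\in\pm S$, put $p_k=\sqrt{Z_k}e^{\ii\theta_k}$. For $2\le\lambda(k)<m$, define recursively
\[
p_k=-\frac1{Z_k}\sum_\kappa g_{\kappa+\mathbf 1_{-k}}\,p^\kappa,
\]
over $\kappa$ with sum $k$, $|\kappa|\ge2$ and $\lambda(\kappa)=\lambda(k)$. Such a $\kappa$ contains only frequencies $j$ with $\lambda(j)<\lambda(k)$, and in particular $\kappa_{-k}=0$. By \eqref{eq:size}, all other terms in \eqref{eq:dead} are $O(\eps^{\lambda(k)})$. Starting from \eqref{eq:wstar}, induction on $\lambda(k)$ gives
\begin{equation}\label{eq:lead}
u_k=\eps^{\lambda(k)-1}\big(p_k+O(\eps)\big)\qquad(\lambda(k)<m).
\end{equation}
The same induction shows that $p_k$ is a linear combination of products of $\lambda(k)$ factors $p_j$, with indices $j\in\pm S$ that sum to $k$. The coefficients involve only $Z$ and the $g_\alpha$ with $|\alpha|\le\lambda(k)+1$.

\emph{Step 3: An approximate symmetry.}
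For each $k\in[K]$ with $\lambda(k)<m$, choose $q(k)\in\Z^S$ such that
\[
\sum_{j\in S}q_j(k)\,j\equiv k\pmod d,\qquad\|q(k)\|_1=\lambda(k).
\]
For $k\in S$, this is the $k$th unit vector. Put $q(k)=0$ if $\lambda(k)=m$. Set $q(-k)=-q(k)$ and $q(\alpha)=\sum_k\alpha_kq(k)$.

Fix $j\in S$, and differentiate $F$ at $\phi=0$ along the curve $u_k\mapsto e^{\ii\phi q_j(k)}u_k$, $k\in\cK$. The curve moves $\theta_j$ at unit speed and fixes the other surviving phases. Since $\nabla_wF=0$, the derivative is $\partial_{\theta_j}F$. On the other hand, $F_{\rm inv}$ is constant along the curve. By \eqref{eq:U},
\begin{equation}\label{eq:noether}
\partial_{\theta_j}F=\eta\sum_{3\le|\alpha|\le m}\ii\,q_j(\alpha)\,\eps^{|\alpha|-3}g_\alpha u^\alpha+O(\eta\eps^{m-2}).
\end{equation}

By \eqref{eq:size}, the summand $\alpha$ is $O(\eps^{\lambda(\alpha)-3})$. Suppose that $\lambda(\alpha)<m$. Since $\alpha$ is zero-sum, $\sum_jq_j(\alpha)j\equiv0\pmod d$. Also $\|q(\alpha)\|_1\le\lambda(\alpha)<m$. There is no relation this short, so $q(\alpha)=0$. Thus \emph{every summand with $\lambda(\alpha)<m$ vanishes}.

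If $\lambda(\alpha)=m$, then every frequency in $\alpha$ has $\lambda\le m-2$, and \eqref{eq:lead} applies. We conclude that
\begin{equation}\label{eq:V}
\partial_{\theta_j}F=\eta\eps^{m-3}\big(\mathcal V_j(\theta)+O(\eps)\big),\qquad
\mathcal V_j=\sum_{\lambda(\alpha)=m,\ |\alpha|\ge3}\ii\,q_j(\alpha)\,g_\alpha\,p^\alpha.
\end{equation}

\emph{Step 4: The field is a gradient.}
The field $\mathcal V$ depends only on $Z$ and $(g_\alpha)_{|\alpha|\le m}$. Hold these fixed, and apply Steps 1--3 to the polynomial
\[
F_0+\sum_{3\le|\alpha|\le m}\eps^{|\alpha|-2}g_\alpha u^\alpha,
\]
which satisfies \eqref{eq:Finv} and \eqref{eq:U} with $\eta=\eps$. The left side of \eqref{eq:V} is a derivative of the periodic function $\theta\mapsto F(\theta,w^*(\theta))$. Letting $\eps\to0$ shows that $\mathcal V$ is a uniform limit of gradients of periodic functions. Its Fourier coefficient at each $\nu$ is therefore a multiple of $\nu$. So $\mathcal V=\nabla\Psi_n$ for a trigonometric polynomial $\Psi_n$ with mean zero.

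By Step 2, every nonzero frequency of $\mathcal V$ is a relation of length at most $m$, and hence lies in $\mathcal R$. The terms of \eqref{eq:V} with $|\alpha|=m$ are supported on $\pm S$. Among them, $q(\alpha)\ne0$ exactly when $\alpha=\alpha(\nu)$ for some $\nu\in\mathcal R$. These terms give the first part of \eqref{eq:psi}. The remaining terms involve only $Z$ and the $g_\alpha$ with $|\alpha|<m$, and there are none if $m=3$.
\end{proof}

\section{Proofs of Theorems \ref{thm:plateau} and \ref{thm:flow} and Corollary \ref{cor:life}}\label{app:main}

We work on the event \eqref{eq:good}. Theorem~\ref{thm:plateau}(1) is contained in Lemma~\ref{lem:approach}.

\paragraph{Step 1: Entering $\mathcal U$.}
As $s\to\infty$, $Z_k/(1-e^{-2sZ_k})\to Z_k^+$ uniformly on \eqref{eq:good}. By Lemma~\ref{lem:approach}, we can choose $s_1=s_1(B)\ge1$ so that at time $t_1=\lfloor s_1\eps^{-2}\rfloor$,
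\[
|w^{(t_1)}-w^0|\le r_0/4,\qquad|\theta^{(t_1)}-\theta^{(0)}|\le C\eta.
\]

\paragraph{Step 2: Staying near the critical torus.}
For $k\in S$ we have $\db_k=\frac12e^{\ii\theta_k}(\partial_{\rho_k}+\ii\rho_k^{-1}\partial_{\theta_k})$. Hence for $w\in\mathcal U$, one EM step reads
\begin{equation}\label{eq:polar}
\theta_k'-\theta_k=\frac{\eps^2\partial_{\theta_k}F}{2\rho_k^2}\big(1+O(\eps^2)\big),\qquad
w'=w+\frac{\eps^2}2\nabla_wF+O\big(\eps^4|\nabla_\theta F|^2\big).
\end{equation}
Let $e=w-w^*(\theta)$ and $D=\sup_\theta|(\nabla_\theta F)(\theta,w^*(\theta))|$. Lemma~\ref{lem:force} gives $D\le C\eta\eps^{m-3}$. If $S=\emptyset$, then $D=0$ and $w^*=0$. By \eqref{eq:conc},
\[
|\nabla_\theta F|\le\min(C\eta,\ D+C\eta|e|),\qquad
\big|e+\tfrac{\eps^2}2\nabla_wF\big|\le(1-c\eps^2)|e|.
\]
By \eqref{eq:wstar}, $|w^*(\theta')-w^*(\theta)|\le C\eta\eps^2|\nabla_\theta F|$. Combining these bounds,
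\[
|e'|\le(1-c\eps^2)|e|+C\eta\eps^2(D+\eta|e|).
\]
The term $C\eta^2\eps^2|e|$ is absorbed by decreasing $c$. By induction, $w^{(t)}\in\mathcal U$ for all $t\ge t_1$, and
\begin{equation}\label{eq:e}
|e^{(t)}|\le\tfrac{r_0}2e^{-c\eps^2(t-t_1)}+C\eta D.
\end{equation}
Together with \eqref{eq:wstar}, this proves Theorem~\ref{thm:plateau}(2).

\paragraph{Step 3: Motion of the phases.}
In \eqref{eq:polar}, we have $\rho_k^2=Z_k+O(\eps+|e|)$, and replacing $w$ by $w^*(\theta)$ changes $\partial_{\theta_k}F$ by $O(\eta|e|)$. Since $D\le C\eta$,
\[
\theta_k'-\theta_k=\frac{\eps^2}{2Z_k}(\partial_{\theta_k}F)(\theta,w^*(\theta))+O(\eps^3D)+O(\eps^2\eta|e|).
\]
Now insert Lemma~\ref{lem:force} and \eqref{eq:e}, and note that $\eps^2\eta\,\eps^{m-3}=1/T_n$. For $t\ge t_1$,
\begin{equation}\label{eq:euler}
\theta_k^{(t+1)}-\theta_k^{(t)}=\frac1{T_n}\Big(\frac{\partial_k\Psi_n(\theta^{(t)})}{2Z_k}+O(\eps)\Big)+O\big(\eps^2\eta\,e^{-c\eps^2(t-t_1)}\big).
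\end{equation}
The last terms sum to $O(\eta)=O(\delta/\eps)$ over all $t\ge t_1$. With Lemma~\ref{lem:approach}, this proves Theorem~\ref{thm:plateau}(3).

Equation \eqref{eq:euler} is a perturbed Euler scheme for \eqref{eq:flow}, with step $1/T_n\le\eps^3$. On \eqref{eq:good}, the vector field is uniformly bounded and Lipschitz. Since $t_1/T_n=O(\eps)$, both $\theta^{(t)}$ and $\Theta(t/T_n)$ stay within $O(\eps)$ of $\theta^{(0)}$ for $t\le t_1$. The discrete Gr\"onwall inequality now proves Theorem~\ref{thm:flow}(1). Item 2 follows from \eqref{eq:psi} and \eqref{eq:g3}, because a multi-index of size three corresponds to $6/\alpha!$ ordered triples.

\paragraph{Step 4: Nondegeneracy.}
Convergence in law follows from Lemma~\ref{lem:law}, \eqref{eq:psi} and the continuous mapping theorem, since the limits of the $Z_k$ are almost surely nonzero. The formula in Regime III follows by substituting the limits.

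In Regimes I and II, pass to the limit and restrict to the event that $S$ takes a given nonempty value. Condition on $Z$ and on $(g_\alpha)_{|\alpha|<m}$. By Lemma~\ref{lem:law} and \eqref{eq:psi}, $\partial_k\Psi(\theta^{(0)})$ is then Gaussian with variance
\[
\sum_{\nu\in\mathcal R}\frac{\nu_k^2}{\alpha(\nu)!}\prod_{j\in S}Z_j^{|\nu_j|}.
\]
This is positive if $k$ occurs in a shortest relation, which proves Theorem~\ref{thm:flow}(3).

\paragraph{Step 5: The lifetime.}
In Regime III, $\Psi$ is a nonconstant trigonometric polynomial, so its critical set is null. By Theorem~\ref{thm:flow}(3) and \eqref{eq:good}, with high confidence either $S=\emptyset$ or
\[
\|\dot\Theta(0)\|_\infty\ge1/C_1\qquad\text{and}\qquad\|\dot\Theta(s)\|_\infty+\|\ddot\Theta(s)\|_\infty\le C_1\ \text{ for all }s.
\]
In the second case, $s/(2C_1)\le\|\Theta(s)-\Theta(0)\|_\infty\le C_1s$ for $0\le s\le C_1^{-2}$. Theorem~\ref{thm:flow}(1) transfers these bounds to the EM iterates with error $O(\eps)$. This proves Corollary~\ref{cor:life}. \qed

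\section{Proof of Theorem \ref{thm:long}}\label{app:long}

We first let $n\to\infty$ and work with the limiting variables. The $Z_k$, $k\in[K]$, are then independent standard Gaussians.

\subsection{The exponent and the correlations}

Doubling permutes the $K$ classes $\{\pm k\}$. A fixed class has $3k=0$, so its survival gives $m=3$. A cycle of length $L\ge2$ contains at least $L/3$ disjoint pairs of consecutive classes, and the survival of any such pair also gives $m=3$. We thus have at least $K/3$ independent events, each of probability at least $1/4$, and each implying $m=3$. This proves item 1.

For a standard Gaussian $Z$, we have $\E Z^+=(2\pi)^{-1/2}$ and $\E\sqrt{Z^+}=(2\pi)^{-1/2}2^{-1/4}\Gamma(3/4)$. By the law of large numbers, the two correlations in item 2 converge to $(\E\sqrt{Z^+})^2/\E Z^+=\varrho$ and to $\sqrt\varrho$.

\subsection{The speed of the flow}

Here $C$ is universal, and $\|\cdot\|_p$ is the $\ell^p(\cK)$ norm of a vector of Fourier coefficients. All statements hold with probability tending to one as $d\to\infty$. By item 1, we may assume $m=3$.

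The limits $G_\alpha$ of $\alpha!\,g_\alpha$, for zero-sum triples $\alpha$, are $\mathcal{CN}(0,\alpha!)$. They are independent up to conjugation, and independent of $Z$. On Fourier transforms of real signals, define the real symmetric trilinear form
\[
H[a,b,c]=\sum_{j+k+l=0}G_{\{j,k,l\}}\,a_jb_kc_l,
\]
and let $J(u)$ be the gradient of $\frac16H[u,u,u]$. Put $u_k(\sigma)=\sqrt{Z_k^+}e^{\ii\Theta_k(\sigma)}$, which is zero off $\pm S$. Then \eqref{eq:flow} reads $\dot u=P_\Theta J(u)$, where $P_\theta$ is the orthogonal projection
\[
(P_\theta c)_k=\mathbf 1\{Z_k>0\}\ \ii e^{\ii\theta_k}\,\mathrm{Im}(e^{-\ii\theta_k}c_k).
\]
By Theorems~\ref{thm:plateau} and~\ref{thm:flow}, on the event $m=3$ the pair $\eps^{-1}(X^{(t)},X^{\rm pl})$ converges in law to $(u(s/\sqrt d),u(0))$. It suffices to prove the estimate for this limit.

\paragraph{Step 1: A uniform bound.}
For fixed $a,b,c$, the Cauchy--Schwarz inequality gives
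\begin{equation}\label{eq:var}
\mathrm{Var}\,H[a,b,c]\le C\sum_{j+k+l=0}|a_j|^2|b_k|^2|c_l|^2\le C\|a\|_4^2\|b\|_4^2\|c\|_2^2.
\end{equation}
Each of the three unit balls has a $1/6$-net, in its own norm, with at most $13^d$ points. A union bound yields, simultaneously for all $a,b,c$,
\[
|H[a,b,c]|\le C\sqrt d\,\|a\|_4\|b\|_4\|c\|_2.
\]
For $p=2,4,8$, the quantity $\|u(\sigma)\|_p^p$ is constant in $\sigma$ and at most $Cd$. Hence $\|\dot u\|_2\le Cd$. For $\sigma\le s/\sqrt d$, it follows that
\[
\|u(\sigma)-u(0)\|_2\le Cs\sqrt d.
\]
The inequality $\|z\|_4\le\|z\|_2^{1/3}\|z\|_8^{2/3}$ then gives $\|u(\sigma)-u(0)\|_4\le Cs^{1/3}d^{1/4}$. Since $\langle J(u)-J(\tilde u),c\rangle=\frac12H[u+\tilde u,u-\tilde u,c]$, we obtain
\begin{equation}\label{eq:J}
\|J(u(\sigma))-J(u(0))\|_2\le Cs^{1/3}d.
\end{equation}

\paragraph{Step 2: The initial speed.}
Write $J^0=J(u(0))$, so that $J_k^0=\frac12\sum_{j+l=k}G_{\{j,l,-k\}}u_j(0)u_l(0)$. Given $Z$, this is a circular Gaussian with second moment
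\[
\frac12\sum_{j+l=k}Z_j^+Z_l^++O(\max_jZ_j^2)\le Cd.
\]
The error accounts for the boundedly many triples with a repeated entry. Consequently $\E[\|J^0\|_4\mid Z]\le Cd^{3/4}$, and
\[
\E\big[\|\dot u(0)\|_2^2\mid Z\big]=\frac14\sum_{j+l=k}\mathbf 1\{Z_k>0\}Z_j^+Z_l^++O(d\max_jZ_j^2)=\frac{d^2}{16\pi}(1+o(1)).
\]
The last step is Chebyshev's inequality. The sum has $(1+o(1))d^2$ terms, all but $O(d)$ of them have mean $1/(4\pi)$, and each is independent of all but $O(d)$ others.

By \eqref{eq:var}, the conditional covariance of $J^0$ has operator norm at most $Cd$. So $\|J^0\|_4$ and $\|\dot u(0)\|_2$ are $C\sqrt d$-Lipschitz functions of a standard Gaussian vector. Gaussian concentration, together with $\|u(0)\|_2^2=(1+o(1))d/\sqrt{2\pi}$, gives
\begin{equation}\label{eq:speed}
\|J^0\|_4\le Cd^{3/4},\qquad\frac{\|\dot u(0)\|_2}{\|u(0)\|_2}=\frac{(1+o(1))\sqrt d}{(128\pi)^{1/4}}.
\end{equation}

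\paragraph{Step 3: The velocity changes little.}
For $k\in\pm S$, let $\Delta_k=|e^{\ii\Theta_k(\sigma)}-e^{\ii\Theta_k(0)}|\le2$. Splitting according to whether $Z_k\le s$,
\[
\sum_k\Delta_k^4\le16\,\#\{k:0<Z_k\le s\}+\frac4s\|u(\sigma)-u(0)\|_2^2\le Csd.
\]
By Cauchy--Schwarz and \eqref{eq:speed},
\[
\|(P_{\Theta(\sigma)}-P_{\Theta(0)})J^0\|_2^2\le4\sum_k|J_k^0|^2\Delta_k^2\le Cs^{1/2}d^2.
\]
With \eqref{eq:J}, this gives $\|\dot u(\sigma)-\dot u(0)\|_2\le Cs^{1/4}d$ for all $\sigma\le s/\sqrt d$. Integrating over $\sigma$ and using \eqref{eq:speed} proves item 3. \qed

\end{document}
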